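# The Geometric Phase of Sampling Zeros and the Reliability of Exact Tracking for Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the torque that makes an Euler-Lagrange system meet its reference at every sampling instant stays bounded when it is held over a short period $h$. The plant is smooth and undisturbed, with viscous friction. We show that this torque carries an alternating ripple. Apart from friction, its envelope is parallel transported along the reference by *two thirds* of the Christoffel symbols. For standard planar arms and almost all serial revolute arms with $n\ge2$ joints, the holonomy group of this transport is $SL(n,\mathbb R)$. Every open set of configurations therefore contains a closed path that amplifies the ripple when traversed fast enough. If $h$ is small and divides the period, exact tracking of that path needs torque of order at least $h^{-3/2}$, for almost every initial velocity error in a ball of radius of order $h^{-1/2}$. Under weak friction the same holds for almost every random pick-and-place reference. Finally, we compute the damping added by the optimal policy for a quadratic cost with fixed discount factor and positive definite control weight of order $h^5$. On an amplifying path, the weight $rh^5I$ suppresses the ripple for large $r$ and fails to do so for small $r$.

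## I. Introduction

We study the control that an ideal learner would reach if trained to steer an Euler-Lagrange system through directly given reference positions. Yao, Si, Wu and Yao [1] combine backstepping and direct heuristic dynamic programming for this task. Their actor approximates an inverse of the Euler-discretized dynamics, using two steps of preview. Their stage cost weighs the sampled position error and the torque, and the torque weight may be zero. In the Euler model the next position is $q_k+hv_k$. Prescribing the positions thus prescribes the velocities, and a smooth reference can be followed exactly with bounded torque.

In a physical mechanism driven through a zero-order hold, the torque already affects the next position. Prescribing the positions then leaves the velocity as a hidden state. *Along which references does the torque that achieves zero sampled error stay bounded, and does Bellman optimality keep it bounded?*

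For linear plants the hidden state is well understood. Relative degree two produces a sampling zero that tends to $-1$ [2], and a first-order correction determines its stability [3]. Ishitobi and Liang showed that positive definite damping makes the sampled zeros of collocated mass-damper-spring systems stable for small $h$ [4]. Nonlinear sampled zero dynamics were studied by Monaco and Normand-Cyrot [5] and by Yuz and Goodwin [6]. Closest to our work, Ishitobi and Nishi refined the model of [6] for relative degree two and gave a stability condition for its sampling zero dynamics [7]. The expansion in our Lemma 1 is of this kind. A recent study of learning control for robots examines the zero at $-1$ through local linear models [8].

It is also known that costs evaluated only at samples can hide poor intersample behavior [9], that discounted optimal policies need not stabilize [10], and that unstable zero dynamics call for noncausal inversion [11]. To our knowledge, the cumulative effect of the sampling zeros along a moving reference has not been determined for mechanical systems. We find that it is a geometric phase, and that it can overcome any given viscous damping.

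The paper makes three contributions, all for small $h$ and under Assumptions 1 and 2 below.

1. We derive a linear law for the ripple envelope of the nonlinear sampled plant. Its holonomy group is $SL(n,\mathbb R)$ for standard planar arms and almost all revolute arms with $n\ge2$.
2. For periodic references, the Floquet multipliers of this law decide whether exact tracking is reliable, except when their spectral radius is one. Finite preview does not remove the instability. For the arms above, with weak friction, random pick-and-place references are unstable with probability one.
3. For the discounted nonlinear optimal control problem, we show that a control weight of order $h^5$ is where the ripple changes from growing to decaying, and we give the criterion explicitly.

Section II formulates the problem and Section III analyzes one sampling period. Section IV derives the envelope law and its holonomy. Section V contains the stability analysis, Section VI gives examples, and Section VII concludes.

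## II. Problem Formulation

Let $t_k=kh$. The plant is
$$M(q)\ddot q+V_m(q,\dot q)\dot q+G(q)+B\dot q=\tau,\qquad \tau(t)=u_k\ \text{ on }[t_k,t_{k+1}),\tag{1}$$
with $q,u_k\in\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm and its induced norm.

**Assumption 1.** $M$ and $G$ are smooth and bounded, as is each of their derivatives, and $M=M^\top\succeq mI$ with $m>0$. The matrix $B=B^\top\succeq0$ is constant. Moreover $V_m(q,v)=M(q)\Gamma(q,v)$, where $\Gamma(q,v)=\sum_k v_k\Gamma_k(q)$ and $(\Gamma_k)_{ij}=\Gamma^i_{kj}$ are the Christoffel symbols of $M$.

**Assumption 2.** The reference $q_d$ is $C^3$, and its first three derivatives are bounded.

The Christoffel matrix is characterized by
$$V_m(q,v)w=V_m(q,w)v,\qquad DM(q)[v]=V_m(q,v)+V_m(q,v)^\top.\tag{2}$$
The energy balance shows that solutions exist for all time and that
$$|\dot q(t)|\le C\Big(|\dot q(s)|+(t-s)\big(1+\sup_{[s,t]}|\tau|\big)\Big).\tag{3}$$

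Put $q_k=q(t_k)$, $v_k=\dot q(t_k)$ and $M_k=M(q_d(t_k))$. The sampled errors are
$$e_k=q_k-q_d(t_k),\qquad w_k=v_k-\dot q_d(t_k).$$
A *run* is a torque sequence together with its solution, started with $e_0=0$. With the stage cost of [1] and a fixed $\gamma\in(0,1)$, its cost is
$$J=\sum_{k\ge0}\gamma^k\big(e_k^\top Qe_k+u_k^\top Ru_k\big).\tag{4}$$

**Definition 1.** A run is *exact* if $e_k=0$ for all $k$. An exact run is *$\eta$-admissible* if
$$|w_0|\le\eta h^{-1/2},\qquad \sup_k|u_k|\le\eta h^{-3/2}.$$
The set of $w_0$ from which such a run exists is $\mathcal W_\eta$. Admissibility *from step $k_0$* is defined by applying these conditions to the tail that starts at $k_0$.

For $Q\succ0$ and $R=0$, the exact runs are the runs of zero cost. Both bounds in Definition 1 tend to infinity as $h\to0$, so admissibility is a weak requirement.

Constants $C,c>0$, and those implied by $O(\cdot)$, do not depend on $h$, $k$ or the run. In the lemmas they do not depend on $\eta$, although the required smallness of $h$ may. Except where a monodromy matrix is involved, they depend on $q_d$ only through the bounds in Assumption 2.

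## III. Inversion Over One Sampling Period

Consider a step from the position $q=q_k$, and use the scaled variables
$$\Delta=q_{k+1}-q_k,\quad p=hv_k,\quad p^+=hv_{k+1},\quad a=h^2u_k,\quad \ell=|\Delta|+|p|+h.$$
Let $O_j$ denote a function bounded by $C\ell^j$ whose first derivatives in $(q,\Delta,p)$ are bounded by $C\ell^{j-1}$.

**Lemma 1.** There are $\varepsilon_0,\varepsilon_1>0$ such that, for $\ell<\varepsilon_0$, exactly one $a$ with $|a|<\varepsilon_1$ produces the displacement $\Delta$. This $a$ and the resulting $p^+$ are smooth in $(q,\Delta,p,h)$, and
$$a=2M(q)(\Delta-p)+O_2,\tag{5}$$
$$p^+=2\Delta-p+\tfrac13M(q)^{-1}\big(3V_m(q,\Delta)+V_m(q,\Delta)^\top+hB\big)(p-\Delta)+O_3.\tag{6}$$

**Proof of Lemma 1.** The function $y(s)=q(t_k+hs)$, $0\le s\le1$, solves
$$M(y)y''+V_m(y,y')y'+hBy'+h^2G(y)=a,\qquad y(0)=q,\quad y'(0)=p.\tag{7}$$
This problem is smooth in $(p,a,h)$ near the origin, with bounds uniform in $q$. At the origin, $y\equiv q$ and $\partial y(1)/\partial a=\frac12M(q)^{-1}$. The implicit function theorem gives existence, uniqueness and smoothness, uniformly in $q$. It also gives $|a|+|y-q|+|y'|\le C\ell$.

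By (7), $y''=M(q)^{-1}a+O(\ell^2)$. Integrating twice gives the size estimate in (5), together with
$$y''=-2(p-\Delta)+O(\ell^2),\qquad y'=\Delta+(1-2s)(p-\Delta)+O(\ell^2).$$
Since $a$ is constant, differentiating (7) and using (2) yields
$$y'''=2M(q)^{-1}\big(3V_m(q,y')+V_m(q,y')^\top+hB\big)(p-\Delta)+O(\ell^3).$$
Two integrations by parts give
$$p+p^+-2\Delta=\int_0^1s(1-s)\,y'''\,ds.$$
The weight $s(1-s)$ has integral $1/6$ and is orthogonal to $1-2s$. This proves the size estimate in (6).

The two remainders are smooth, with uniformly bounded derivatives. Their Taylor polynomials in $(\Delta,p,h)$, of degrees one and two respectively, vanish for every $q$. The derivative estimates follow. $\blacksquare$

We call the steps of Lemma 1 *regular*. If $\ell=O(h^{1/2})$, first variations of a regular step obey
$$\delta p_{k+1}=2(\delta q_{k+1}-\delta q_k)-\delta p_k,\qquad \delta a_k=2M(q_k)(\delta q_{k+1}-\delta q_k-\delta p_k),\tag{8}$$
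up to errors $O(h^{1/2})(|\delta q_k|+|\delta q_{k+1}|+|\delta p_k|)$.

Define, with all matrices evaluated at $(q_d(t),\dot q_d(t))$,
$$K(t)=\tfrac13M^{-1}\big(3V_m+V_m^\top+B\big).\tag{9}$$

**Lemma 2.** Let $h$ be small, $|w_k|\le h^{-1/2}$ and $d_k:=|e_k|+|e_{k+1}|\le h$. The regular step with these data exists and satisfies
$$u_k=-\tfrac2hM_kw_k+O\big(1+|w_k|^2+d_k/h^2\big),\tag{10}$$
$$w_{k+1}=-\big(I-hK(t_k)\big)w_k+\tfrac2h(e_{k+1}-e_k)+O\big(h^2(1+|w_k|^3)+d_k(1+|w_k|)\big).\tag{11}$$
If $d_k=0$, then also
$$\partial w_{k+1}/\partial w_k=-\big(I-hK(t_k)\big)+O\big(h^2(1+|w_k|^2)\big).\tag{12}$$

**Proof of Lemma 2.** We have $\ell\le Ch(1+|w_k|)$ and
$$\Delta=h\dot q_d(t_k)+O(h^2+d_k),\qquad p-\Delta=hw_k+O(h^2+d_k).$$
The trapezoidal rule gives
$$2\Delta/h=\dot q_d(t_k)+\dot q_d(t_{k+1})+\tfrac2h(e_{k+1}-e_k)+O(h^2).$$
Substitute these relations into (5), (6) and the $p$-derivative of (6). $\blacksquare$

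## IV. The Ripple Envelope and Its Holonomy

### A. The Two-Thirds Law

**Lemma 3.** Let $\mathcal K(t)$ be bounded and Lipschitz, and let $\mathcal Z(t,s)$ be the transition matrix of $\dot z=-\mathcal Kz$. Fix $T>0$. Suppose that $t_l-t_j\le T$ and that, for $j\le k<l$,
$$\big|x_{k+1}+(I-h\mathcal K(t_k))x_k\big|\le h(\epsilon|x_k|+\mu),\qquad \epsilon\le1.$$
Then
$$\big|(-1)^{l-j}x_l-\mathcal Z(t_l,t_j)x_j\big|\le C\big((\epsilon+h)|x_j|+\mu\big).\tag{13}$$

**Proof of Lemma 3.** The discrete Gronwall inequality gives $|x_k|\le C(|x_j|+\mu)$. Also $\mathcal Z(t_{k+1},t_k)=I-h\mathcal K(t_k)+O(h^2)$. Each step of $(-1)^kx_k$ therefore deviates from the flow by at most $Ch((\epsilon+h)|x_j|+\mu)$. There are at most $T/h$ steps, and the flow amplifies each deviation by a bounded factor. $\blacksquare$

From now on, $Z(t,s)$ is the transition matrix of $\dot z=-K(t)z$.

**Theorem 1.** (Envelope Result) Let Assumptions 1 and 2 hold and fix $T>0$. There is $\eta_0>0$ such that, for small $h$ and $|w_0|\le\eta_0h^{-1/2}$, there is a unique exact run on $[0,T]$ made of regular steps. With $z(t)=Z(t,0)w_0$ and $\zeta=M(q_d)z$, it satisfies
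$$w_k=(-1)^kz(t_k)+O\big(h(1+|w_0|^3)\big),\qquad u_k=-\tfrac2h(-1)^k\zeta(t_k)+O\big(1+|w_0|^3\big).\tag{14}$$
The torque envelope $\zeta$ solves
$$\dot\zeta=\tfrac23\,\Gamma(q_d,\dot q_d)^\top\zeta-\tfrac13\,BM(q_d)^{-1}\zeta.\tag{15}$$
The same statements hold with any $t_j$ as the initial time.

**Proof of Theorem 1.** Let $\bar w$ be the largest $|w_k|$ reached so far. While $h\bar w^2$ is below a fixed small constant, (11) allows us to use Lemma 3 with $\epsilon=Ch\bar w^2$ and $\mu=Ch$. The next velocity error is then at most $C(|w_0|+h)$. For small $\eta_0$ this induction continues up to time $T$. Now (13) and (10) give (14). By (2) and (9),
$$\dot\zeta=(V_m+V_m^\top)z-\tfrac13(3V_m+V_m^\top+B)z=\tfrac23V_m^\top z-\tfrac13Bz,$$
and $V_m^\top z=\Gamma^\top\zeta$. $\blacksquare$

**Remark 1.** Gravity does not enter (15). For $B=0$, the transport depends on the path but not on its timing. With the coefficient $1$ in place of $2/3$, it would be Levi-Civita transport and would conserve $\zeta^\top M^{-1}\zeta$. All growth found below comes from the missing third.

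### B. Holonomy of Robot Arms

Let $U$ be convex and open, and let $q_*\in U$. Denote by $\mathcal H(U,q_*)$ the group of transition matrices of (15), with $B=0$, around piecewise smooth loops in $U$ based at $q_*$. Since $\operatorname{tr}\Gamma(q,\dot q)=\frac12\frac d{dt}\log\det M$, this group lies in $SL(n,\mathbb R)$.

A constant linear change of coordinates preserves both the hold and the form of (15). For a planar arm we may thus use the absolute link angles $\theta$. We call the arm *standard* if
$$M_{ij}(\theta)=A_{ij}\cos(\theta_i-\theta_j),\qquad A\succ0,\qquad A_{ij}\ne0\ \text{ for all }i,j.\tag{16}$$
This holds when each link, of length $l_j$ and mass $m_j$, has its center of mass on its axis at a distance $c_j>0$ beyond its joint. Indeed, $A_{ij}=l_i(m_jc_j+l_j\sum_{k>j}m_k)$ for $i<j$.

**Theorem 2.** (Holonomy Result) Let $n\ge2$. Then $\mathcal H(U,q_*)=SL(n,\mathbb R)$ for every convex open $U$ and every $q_*\in U$ in each of these cases:

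(a) the plant is a standard planar arm;

(b) the plant is a serial arm with $n$ revolute joints whose kinematic and inertial parameters lie outside a certain closed set of measure zero.

**Proof of Theorem 2.** The group $\mathcal H$ is the inverse transpose of the holonomy group of the connection $\partial_k+\frac23\Gamma_k$. We use the following classical fact [12, Ch. II, §10 and Ch. III, §9]. For a real-analytic connection on a simply connected manifold, the holonomy group is connected. Its Lie algebra is spanned by the values of the curvature and all its covariant derivatives at the base point.

Hence $U$ may be replaced by $\mathbb R^n$. A change of base point conjugates the group. It therefore suffices to prove that the holonomy algebra $\mathfrak h$ at the origin is $\mathfrak{sl}_n$.

(a) Let $\iota_k$ be the coordinate vectors, and put $S_{ij}=A_{ij}\sin(\theta_i-\theta_j)$. The matrix $S\operatorname{diag}(v)$ satisfies (2), so
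$$\Gamma_k=M^{-1}S\,\iota_k\iota_k^\top.$$
At $\theta=0$ every $\Gamma_k$ vanishes, and the curvature matrices are
$$\tfrac23(\partial_k\Gamma_l-\partial_l\Gamma_k)=\tfrac23A_{kl}\,A^{-1}(\iota_k\iota_l^\top-\iota_l\iota_k^\top).$$
They span $\mathfrak{so}(A)=\{X:AX+X^\top A=0\}$. Its complement in $\mathfrak{sl}_n$, the traceless $A$-symmetric matrices, is an irreducible $\mathfrak{so}(A)$-module. Thus $\mathfrak h$ is either $\mathfrak{so}(A)$ or $\mathfrak{sl}_n$.

Suppose that $\mathfrak h=\mathfrak{so}(A)$. Then $A$ extends to a parallel symmetric matrix field $g$:
$$\partial_kg=\tfrac23(g\Gamma_k+\Gamma_k^\top g),\qquad g(0)=A.\tag{17}$$
Since $\Gamma_k\iota_n=0$ for $k\ne n$, the entry $g_{nn}$ depends only on $\theta_n$. On the line $\theta_1=\dots=\theta_n$ we have $S=0$, and hence $g=A$. So $g_{nn}$ is constant.

Now follow the line $\theta=x\iota_n$. Put $f=(A_{1n},\dots,A_{n-1,n},0)^\top\neq0$ and
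$$y=M^{-1}S\iota_n=-xA^{-1}f+O(x^2).$$
For $i<n$, (17) gives $\partial_xg_{in}=\frac23(gy)_i=-\frac23xf_i+O(x^2)$. Comparison with $M_{in}=f_i\cos x$ gives
$$(g-M)\iota_n=\tfrac16x^2f+O(x^3).$$
Since $\iota_n^\top My=S_{nn}=0$, we obtain
$$\partial_xg_{nn}=\tfrac43\,\iota_n^\top(g-M)y=-\tfrac29x^3f^\top A^{-1}f+O(x^4).$$
This is nonzero for small $x\neq0$, a contradiction. Hence $\mathfrak h=\mathfrak{sl}_n$.

(b) The Denavit-Hartenberg parameters and the inertial parameters of nondegenerate rigid links range over a connected open set, and $M$ is analytic in them. This set contains a standard planar arm. For that arm, (a) provides $n^2-1$ linearly independent values of the curvature and its covariant derivatives at the origin. A minor that certifies their independence is an analytic function of the parameters and is not identically zero. Its zero set is closed and has measure zero. $\blacksquare$

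For a $T$-periodic reference, let $\varrho$ denote the spectral radius of $Z(T,0)$.

**Corollary 1.** Take an arm as in Theorem 2 and any $B\succeq0$. Every nonempty open set of configurations contains a closed path for which $\varrho>1$ whenever a fixed smooth parametrization is run fast enough. If $B\succ0$, the same path has $\varrho<1$ when it is run slowly enough.

**Proof of Corollary 1.** Choose a loop whose frictionless transition matrix has an eigenvalue $2$. Parametrize it smoothly by stopping at its corners. In the normalized time $t/T$, friction enters (15) only through $TB$, so $\varrho>1$ for small $T$. For the second claim, (2) and (9) give
$$\tfrac d{dt}\,z^\top Mz=-\tfrac13z^\top(\dot M+2B)z,$$
and $\dot M=O(1/T)$. $\blacksquare$

## V. Stability Analysis

We now return to the nonlinear plant with a fixed small $h$ and an infinite horizon.

### A. Preliminaries

**Lemma 4.** Fix $T>0$, and let $\eta$ and then $h$ be small. Every step of an $\eta$-admissible run is regular. If two such runs follow the same reference on $[t_j,t_l]$, where $t_l-t_j\le T$, their velocity difference $\delta_k$ satisfies
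$$\big|(-1)^{l-j}\delta_l-Z(t_l,t_j)\delta_j\big|\le C(\eta^2+h)|\delta_j|.\tag{18}$$

**Proof of Lemma 4.** Let $C_0=\max(1,2/m)$ and $C_0\eta\le1$. We prove $|w_k|\le C_0\eta h^{-1/2}$ by induction. Under this bound, $\ell$ and $|a|$ are $O(h^{1/2})$, so the step is regular. Equation (10) and the torque bound give $|w_k|\le(\eta/m)h^{-1/2}$. Then (11) gives $|w_{k+1}|\le(2\eta/m)h^{-1/2}$.

By (12) and the mean value inequality, $\delta_k$ satisfies the hypothesis of Lemma 3 with $\mu=0$ and $\epsilon=C(\eta^2+h)$. $\blacksquare$

The next lemma is the usual invariant cone argument.

**Lemma 5.** Let the matrix $Y$ have spectral radius greater than one. Write $\mathbb R^n=X_u\oplus X_c$ for its spectral subspaces of modulus $>1$ and $\le1$. There are a norm $\|\cdot\|$ and constants $\lambda>1$, $\epsilon_*>0$ with the following property. If $x$ lies in the cone $\mathcal C=\{\|x_c\|\le\|x_u\|\}$ and $|x^+-Yx|\le\epsilon_*|x|$, then $x^+\in\mathcal C$ and $\|x^+\|\ge\lambda\|x\|$.

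**Proof of Lemma 5.** Choose norms on the two subspaces such that $\|Yx_u\|\ge\lambda_u\|x_u\|$ and $\|Yx_c\|\le\lambda_c\|x_c\|$, with $1<\lambda_c<\lambda_u$. Put $\|x\|=\max(\|x_u\|,\|x_c\|)$. For $x\in\mathcal C$,
$$\|x_u^+\|\ge(\lambda_u-C\epsilon_*)\|x\|,\qquad \|x_c^+\|\le(\lambda_c+C\epsilon_*)\|x\|.$$
Take $\epsilon_*$ small. $\blacksquare$

For the optimal control problem, define
$$K_*(t)=K(t)+\kappa\,Q^{-1}M(q_d)R_0M(q_d),\qquad \kappa=\frac{16(1+\gamma)^2}{\gamma(1-\gamma)}.\tag{19}$$

**Lemma 6.** Fix $Q,R_0\succ0$ and let $R=h^5R_0$. Runs minimizing (4) exist. Let $\eta$ and then $h$ be small, and put $b_j=h+|w_j|$. If an optimal run satisfies $|w_j|\le\eta h^{-1/2}$ for all $j\le k$, then
$$|w_{k+1}+w_k|\le Ch^{1/2}b_k,\qquad |e_k|\le Ch^2b_k,\qquad u_k=-\tfrac2hM_kw_k+O(1+h^{-1/2}b_k).\tag{20}$$
If also $k\ge1$, then
$$w_{k+1}=-\big(I-hK_*(t_k)\big)w_k+O\big(h^2+h(\eta^2+h^{1/2})|w_k|\big).\tag{21}$$

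**Proof of Lemma 6.** By (3), zero torque has finite cost. A minimizing sequence is bounded in each $u_k$, so a diagonal subsequence and Fatou's lemma give a minimizer. Every tail of a minimizer is optimal for its own initial state.

*Step 1: a rough bound.* Let $\eta_1$ be a small constant. Suppose that at step $j$ we have $b_j\le\eta_1h^{-1/2}$ and $|e_j|\le\frac h2\min(1,b_j)$. Consider the following competitor. It takes a regular step to $e_{j+1}=0$, tracks exactly for one unit of time, and then applies zero torque.

By Lemma 2 and Theorem 1, its torques are $O(b_j/h)$. By (3), its last phase costs at most $C\gamma^{1/h}h^{-1}\le h^5\le h^3b_j^2$. Its cost from step $j$, without the fixed term $e_j^\top Qe_j$, is thus at most $Ch^3b_j^2$. The optimal run must therefore satisfy
$$|u_j|\le Cb_j/h,\qquad |e_{j+1}|\le C_1h^{3/2}b_j,$$
with constants independent of $\eta_1$. Require $4C_1\eta_1\le1$. The optimal step is then regular, and Lemma 2 applies to it.

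For small $h$, the hypothesis on $e_j$ follows from $|e_j|\le2C_1h^{3/2}b_j$, which holds at $j=0$. Under this stronger bound, (11) gives
$$d_j\le Ch^{3/2}b_j,\qquad |w_{j+1}+w_j|\le Ch^{1/2}b_j.\tag{22}$$
Hence $b_{j+1}\ge b_j/2$, and the stronger bound passes to $j+1$. So (22) holds for as long as $b_j\le\eta_1h^{-1/2}$.

Put $L=\lfloor h^{-1/2}\rfloor$, and note that $(1+Ch^{1/2})^L$ is bounded. If $\eta$ is small compared with $\eta_1$, then (22) holds for all $j\le k+L+1$, and $b_j\le Cb_k$ for $k-1\le j\le k+L+1$. For $-1\le i\le L+1$ with $k+i\ge0$, (10) and (22) now give
$$u_{k+i}=-\tfrac2h(-1)^iM_kw_k+O\big(1+(2+i)h^{-1/2}b_k\big).\tag{23}$$

*Step 2: stationarity.* Let $l\in\{k,k+1\}$ with $l\ge1$. Move $q_l$ in a unit direction $\xi$, keep all other sampled positions except $q_{l+L}$ fixed, and use regular steps. By (8), the derivative of $p_{l+L+1}$ with respect to $q_{l+L}$ is $-4I+O(h^{1/2})$. By the implicit function theorem, we can adjust $q_{l+L}$ so that the state at $t_{l+L+1}$ is unchanged. This gives a smooth family of runs that differ from the optimal one in finitely many steps.

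All first variations are $O(1)$, since $(1+Ch^{1/2})^L$ is bounded. Iterating (8) gives, for $-1\le i\le L$,
$$\delta a_{l+i}=\sigma_iM_k\xi+O\big((2+i)h^{1/2}\big),\qquad \sigma_{-1}=2,\quad \sigma_0=-6,\quad \sigma_i=-8(-1)^i\ \ (i\ge1).$$
For $i=L-1$ and $i=L$ this holds because the stated error is of order one. The first variation of the cost vanishes:
$$\xi^\top Qe_l+\gamma^L\,\delta q_{l+L}^\top Qe_{l+L}+h^3\sum_{i=-1}^{L}\gamma^i\,\delta a_{l+i}^\top R_0u_{l+i}=0.$$
Insert (23), and use $\gamma^L=O(h)$ and
$$\sum_{i\ge-1}(-\gamma)^i\sigma_i=-\frac2\gamma-6-\frac{8\gamma}{1-\gamma}=-\frac\kappa8.$$
Since $\xi$ is arbitrary,
$$e_l=-\tfrac\kappa4h^2(-1)^{l-k}Q^{-1}M_kR_0M_kw_k+O\big(h^3+h^{5/2}b_k\big).\tag{24}$$
Equations (22)–(24) and $e_0=0$ prove (20). For $k\ge1$, substituting (24) with $l=k$ and $l=k+1$ into (11) proves (21). $\blacksquare$

### B. Periodic, Random and Optimal Tracking Results

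In this subsection $h=T/N$, where $N$ is a large integer.

**Theorem 3.** (Periodic Tracking Result) Let Assumptions 1 and 2 hold, and let $q_d$ be $T$-periodic. There are $\eta,c,C>0$ such that the following hold for all small $h=T/N$.

(a) If $\varrho<1$, every $w_0$ with $|w_0|\le ch^{-1/2}$ starts an exact run with $|u_k|\le C(1+e^{-ct_k}|w_0|/h)$.

(b) If $\varrho>1$, then $\mathcal W_\eta$ lies in a Lipschitz graph of dimension at most $n-1$. In particular it has measure zero.

(c) Let $\varrho>1$, and fix an initial state and integers $k_0,P\ge0$. Take any deterministic controller that computes $u_k$ from the plant model, the measured past and the reference up to $t_{k+P}$. Every $C^3$-neighborhood of $q_d$ contains a reference for which its run is not $\eta$-admissible from step $k_0$.

**Proof of Theorem 3.** (a) Choose a norm in which $Z(T,0)$ is a contraction. While $h|w_{jN}|^2$ is small, Theorem 1 gives
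$$\|w_{(j+1)N}\|\le\lambda'\|w_{jN}\|+Ch,\qquad \lambda'<1.$$
The smallness therefore persists, and $|w_k|\le C(e^{-ct_k}|w_0|+h)$ for all $k$. Now apply (10).

(b) Apply Lemma 5 to $Z(T,0)$. Choose $\eta$ and $h$ so that the coefficient in (18) is at most $\epsilon_*$. Suppose that the difference of two admissible runs is a nonzero vector of $\mathcal C$ at a multiple of $N$. It then grows geometrically forever, although the proof of Lemma 4 bounds both velocity errors. Hence the difference $\delta$ of two distinct points of $\mathcal W_\eta$ satisfies $\|\delta_u\|<\|\delta_c\|$. So $\mathcal W_\eta$ is a Lipschitz graph over a subset of $X_c$.

(c) Choose $j>k_0+P+1$ with $j+1$ divisible by $N$. Add to $q_d$ a smooth bump supported in $(t_{j-1},t_{j+1})$, whose value at $t_j$ is an arbitrarily small $\xi\in X_u\setminus\{0\}$. Suppose that the controller succeeds on both references.

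The two runs agree up to $t_{k_0}$. By uniqueness of regular steps they agree up to $t_{j-1}$. By (8), their velocity difference at $t_{j+1}$ is
$$-\tfrac4h\big(\xi+O(h^{1/2}|\xi|)\big),$$
which is a nonzero vector of $\mathcal C$. The references coincide from then on, so the argument in (b) gives a contradiction. $\blacksquare$

The unstable references need not be specially chosen. Fix a bounded convex open set $U$ and a home position $q_*\in U$. Draw $\alpha_1,\beta_1,\alpha_2,\beta_2,\dots$ independently and uniformly from $U$. In its $j$th cycle, the *random pick-and-place reference* follows the straight segments
$$q_*\to\alpha_j\to\beta_j\to q_*.$$
Each segment takes time $T/3$ and uses a fixed smooth monotone timing law that is constant near both ends.

**Theorem 4.** (Random Tracking Result) Let Assumption 1 hold, with $n\ge2$ and $\mathcal H(U,q_*)=SL(n,\mathbb R)$. There is $b_*>0$ with the following property. If $T|B|\le b_*$, there is $\eta>0$ such that, for every small $h=T/N$, the set $\mathcal W_\eta$ of the random pick-and-place reference almost surely has measure zero.

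**Proof of Theorem 4.** Let $Y_j$ be the frictionless transition matrix of $z$ over cycle $j$. These matrices are independent, identically distributed and bounded in $SL(n,\mathbb R)$.

Transport along a segment and back is the identity. Transport around a polygon based at $q_*$ is therefore a product of transports around triangles with vertex $q_*$. Inscribed polygons approximate any piecewise smooth loop in $W^{1,1}$, and so approximate its transport. The support of $Y_1$ thus generates a dense subgroup of $SL(n,\mathbb R)$.

We use Furstenberg's theorem [13] in the following form [14, Part A, Ch. III]. Suppose that the support of a compactly supported law on $SL(n,\mathbb R)$ generates an unbounded group that preserves no finite union of nonzero proper subspaces. Then $L^{-1}\mathbb E\log|Y_L\cdots Y_1x|$ converges to a positive constant, uniformly over unit vectors $x$. Fix $L$ so that
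$$\mathbb E\log|Y_L\cdots Y_1x|\ge2\qquad\text{for all }|x|=1.$$

Let $\Pi_i=Y_{(i+1)L}\cdots Y_{iL+1}$. Its least singular value is at least a deterministic $s>0$. For $T|B|\le1$, Gronwall's inequality in normalized time shows that friction changes the transition matrix of a block by at most $CT|B|$. The references satisfy Assumption 2 with deterministic bounds, so Lemma 4 applies with horizon $LT$. Choose $b_*$, then $\eta$, then $h$, so that the friction error and the coefficient in (18) sum to at most $s/2$. While two runs remain admissible, their difference then obeys
$$|\delta_{(i+1)LN}|\ge\tfrac12|\Pi_i\delta_{iLN}|.$$

Fix initial errors $w_0\ne w_0'$. If both can be continued admissibly up to step $iLN$, let $x_i=\delta_{iLN}/|\delta_{iLN}|$. Otherwise let $x_i$ be a fixed unit vector. By uniqueness of regular steps, $x_i$ depends only on the first $iL$ cycles.

The variables $\log|\Pi_ix_i|$ are thus bounded and have conditional means at least $2$. By the strong law for bounded martingale differences, the lower limit of their averages is almost surely at least $2>\log2$. If both runs were admissible forever, their difference would be unbounded. Hence
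$$\mathbb P(w_0\in\mathcal W_\eta,\ w_0'\in\mathcal W_\eta)=0.$$
By compactness of the admissible torques, the condition $w_0\in\mathcal W_\eta$ is closed in $w_0$ and the waypoints, and hence measurable. Integration over $(w_0,w_0')$ gives $\mathbb E[\operatorname{vol}(\mathcal W_\eta)^2]=0$. $\blacksquare$

**Theorem 5.** (Optimality Result) Let Assumptions 1 and 2 hold, and let $q_d$ be $T$-periodic. Fix $\gamma\in(0,1)$ and $Q,R_0\succ0$, and let $R=h^5R_0$. Let $Z_*$ be the monodromy matrix of $\dot z=-K_*(t)z$, with spectral radius $\varrho_*$. There are $c,C>0$ such that the following hold for all small $h=T/N$ and all $|w_0|\le ch^{-1/2}$.

(a) If $\varrho_*<1$, every optimal run satisfies
$$\limsup_k|u_k|\le C,\qquad \limsup_k|w_k|\le Ch,\qquad \limsup_k|e_k|\le Ch^3.$$

(b) If $\varrho_*>1$, let $\mathcal C$ be the cone of Lemma 5 for $Z_*$. If $w_0\in\mathcal C$ and $|w_0|\ge Ch$, every optimal run has $|u_k|\ge ch^{-3/2}$ at some time $t_k\le C\log(1/h)$.

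If $\varrho>1$ and $R_0=rI$, then (b) applies for all sufficiently small $r>0$, and (a) applies for all sufficiently large $r$.

**Proof of Theorem 5.** While $|w_k|\le\eta h^{-1/2}$, Lemmas 3 and 6 give
$$\big|(-1)^Nw_{(j+1)N}-Z_*w_{jN}\big|\le C\big((\eta^2+h^{1/2})|w_{jN}|+h\big).\tag{25}$$
They also give $|w_k|\le C(|w_{jN}|+h)$ within that period. By (20), the step $k=0$ contributes an error $O(h^{1/2}b_0)$, which these bounds absorb. Fix $\eta$ small.

(a) Use a norm in which $Z_*$ is a contraction. If $c$ is small compared with $\eta$, the bound $|w_k|\le\eta h^{-1/2}$ persists by induction, and (25) gives $\limsup_k|w_k|\le Ch$. The other two bounds follow from (20).

(b) If $|w_0|/h$ exceeds a large constant, (25) and Lemma 5 give $\|w_{jN}\|\ge\lambda^j\|w_0\|$ for as long as the velocity bound holds. Take $c\le\eta/2$. There is then a first $k$ with $|w_k|>\frac\eta2h^{-1/2}$, and $t_k\le C\log(1/h)$. By (20) at step $k-1$, we still have $|w_k|\le\eta h^{-1/2}$. By (20) at step $k$, $|u_k|\ge\frac{m\eta}2h^{-3/2}$.

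Finally, let $R_0=rI$. Then $\varrho_*\to\varrho$ as $r\to0$. In the variable $\zeta$, the control weight adds the term $-\kappa rMQ^{-1}M\zeta$ to (15). For large $r$ this makes $|\zeta|^2$ decay exponentially. $\blacksquare$

**Remark 2.** In Theorem 5(b), an initial error of order $h$ gives an initial torque of order one. The optimal policy then lets the torque grow by a factor of order $h^{-3/2}$. This happens with a known plant and no approximation error, so more accurate learning of that policy cannot prevent it.

## VI. Examples

**Example 1.** For a single link with constant inertia, $K=B/(3M)$. Equation (12) recovers the classical sampling zero $-1+hB/(3M)+O(h^2)$. For any frictionless plant with $n=1$, (15) gives $\zeta\propto M(q_d)^{1/3}$. The envelope then returns to its initial value after every loop, so the instability needs at least two joints.

**Example 2.** Consider a frictionless standard two-link arm with elbow angle $x=\theta_2-\theta_1$. Then
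$$\Gamma_1=\frac{A_{12}\sin x}{\det M}\begin{bmatrix}-A_{12}\cos x&0\\A_{11}&0\end{bmatrix},\qquad \Gamma_2=\frac{A_{12}\sin x}{\det M}\begin{bmatrix}0&-A_{22}\\0&A_{12}\cos x\end{bmatrix}.$$
Put $\nu=A_{12}^2/(A_{11}A_{22})$. At $x=\pi/2$,
$$\partial_1\Gamma_2-\partial_2\Gamma_1=-\nu\operatorname{diag}(1,-1),\qquad [\Gamma_1,\Gamma_2]=\nu\operatorname{diag}(1,-1).$$
These terms cancel in the Riemannian curvature. In the curvature of $\frac23\Gamma$ they have the weights $\frac23$ and $\frac49$, and leave $-\frac29\nu\operatorname{diag}(1,-1)$. A joint-space circle of small radius $s$ about a right-angled elbow therefore has the multipliers
$$1\pm\tfrac29\nu\pi s^2+O(s^3).$$
So $\varrho>1$ in either direction of travel and at every speed.

Two equal uniform rods have $\nu=9/16$. The inertia matrix in Example 2 of [1] has $\nu=p_3^2/((p_1-p_2)p_2)\approx0.091$, so the growth per small loop is slow for that arm.

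**Remark 3.** The two-link simulation in [1] includes friction, and the backstepping law there also feeds back a velocity error. We do not claim that this loop is unstable. Our results concern the exact inverse and the Bellman-optimal policy of the sampled plant (1).

## VII. Conclusion

Exact tracking at the sampling instants leaves a torque ripple that the Euler model does not contain. Its envelope is transported by two thirds of the Christoffel symbols. For standard planar arms and almost all revolute arms, closed references can apply any linear map of determinant one to the frictionless envelope. Viscous friction suppresses the ripple only up to a speed that depends on the path. A control weight $rh^5I$ with $r$ large enough suppresses it on any given periodic reference, and leaves a sampled position error of order at most $h^3$.

We followed the growth up to torques of order $h^{-3/2}$, and we make no claim about the motion beyond that level. Dry friction, disturbances and the marginal cases $\varrho=1$ and $\varrho_*=1$ are not treated.
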